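# Exact Identifiability Conditions for Polytomous Diagnosis Models of Any Interaction Order with Linearly Independent Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the general polytomous DINA model, extra response categories do not weaken the conditions for identifiability. We show that they weaken them substantially when attributes have effects of their own. We consider identity-link cognitive diagnosis models with polytomous responses, polytomous attributes, and all interactions up to a common order $d$. The case $d=1$ is the additive model. We assume positive proportions, monotone expected scores, and linearly independent effects within each item. The last assumption requires at least as many categories as effects, counting the intercept. For attributes with a common number of levels, the model is identifiable if and only if the Q-matrix satisfies a matching condition, has at least three ones in each column, and has distinct columns. No single-attribute item is needed, and the attributes may be arbitrarily dependent. The same conditions determine an unknown Q-matrix among the smallest models satisfying these assumptions. Under uniform local bounds, order $\log J$ subjects suffice to recover the Q-matrix of a $J$-item test.

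**Keywords:** identifiability, polytomous responses, polytomous attributes, Q-matrix, additive model.

## 1. Introduction

Cognitive diagnosis models (CDMs) explain the responses to $J$ items by $K$ discrete attributes. A Q-matrix records which attributes each item involves. In the DINA model, an item only separates subjects who have all its attributes from everyone else. The G-DINA framework (de la Torre, 2011) and its polytomous version (Chen and de la Torre, 2018) instead give the attributes main effects and interactions. Dropping the higher interactions gives reduced models, of which the additive model is the best known.

Consistent estimation requires identifiability. Gu and Xu (2019) characterized it for the binary DINA model. Lin and Xu (2024) proved that the same conditions, including a single-attribute item for every attribute, are sufficient and necessary for the general polytomous DINA (GPDINA) model. They also studied the Sequential DINA model of Ma and de la Torre (2016). Their discussion leaves three questions open: the minimum requirements for more general polytomous CDMs, the case of polytomous attributes, and the identifiability of the Q-matrix from polytomous data.

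Outside the DINA family, the available sufficient conditions mostly ask for several disjoint blocks of items, each of which measures the whole attribute profile. Xu (2017), Culpepper (2019) and Fang et al. (2019) use repeated identity blocks in the Q-matrix. Gu and Xu (2021) and Zhang et al. (2026) obtain generic identifiability from two blocks with unit diagonals, together with further items. Closest to this paper is Lee and Gu (2025), who use two triangular blocks. They also show that three items per attribute are necessary, but their sufficient and necessary conditions do not meet. Lin and Xu (2026) identify the Q-matrix of Boolean factor models without single-attribute items, with proportions identified up to equivalence classes.

This paper addresses all three questions for identity-link models with a common interaction order $d$. Besides positivity and monotonicity, we assume that the effects within each item are linearly independent across its categories. An additive item on $m$ binary attributes then needs $m+1$ categories, although it has $2^m$ latent groups. The results above do not need this assumption, so they are not special cases of ours. Under it, we prove the following.

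1. Three conditions on the Q-matrix are sufficient for identifiability at every parameter value. They are also necessary when the attributes have a common number of levels (Theorem 1). For the additive model with binary attributes, we also characterize identifiability up to attribute labels (Theorem 4).
2. Without the matching condition, the other two conditions still identify the item parameters, using only margins of $2d+2$ items. We determine exactly which features of the attribute distribution remain identified (Theorem 2).
3. The three conditions make the true model the unique smallest representation within the class. They therefore identify $K$, the numbers of levels and the Q-matrix (Theorem 3).
4. Under uniform local bounds, identification is stable with constants free of $J$ and $K$ (Theorem 5).

For example, $K$ additive four-category items identify $K\ge4$ binary attributes, and no shorter additive test does.

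The main difficulty lies in the reduced models. There the conditional response distributions of an item are linearly dependent, and the test may be too short to contain two blocks that measure the profile. Kruskal's (1977) theorem, the usual tool following Allman et al. (2009), can then fail for every grouping of the items. We instead compare two models on one pair of items at a time, and use the other items to express the discrepancy as an expected square.

Several ingredients have precedents. The three-indicator rule goes back to Anderson and Rubin (1956). Equations for latent points are read from moment matrices in the catalecticant method (Iarrobino and Kanev, 1999) and, using positivity, in the truncated moment problem (Curto and Fialkow, 1996). Brooksbank et al. (2024) use relations between two modes of a tensor to detect sparsity patterns. Our recovery of the Q-matrix by counting latent patterns follows an idea of Kivva et al. (2021).

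Section 2 sets up the model, and Section 3 states the results. Section 4 treats a PISA test design, and Section 5 discusses limitations. Proofs not given in the text are in the Supplementary Material.

## 2. Model Setup

Write $[m]=\{1,\dots,m\}$. Attribute $k\in[K]$ takes values in $\{0,\dots,L_k-1\}$, where $L_k\ge2$. Let $\mathcal A$ be the set of all profiles $\alpha=(\alpha_1,\dots,\alpha_K)$, and let $p=(p_\alpha)$ be their distribution. Item $j\in[J]$ has response $R_j\in\{0,\dots,H_j\}$. For a binary $J\times K$ matrix $Q$, put
$$\mathcal K_j=\{k:q_{jk}=1\},\qquad \mathcal J_k=\{j:q_{jk}=1\},\qquad \mathcal J(S)=\bigcup_{k\in S}\mathcal J_k .$$
For $S\subseteq[K]$ and a vector of levels $x$, let $e_{S,x}(\alpha)=1\{\alpha_k=x_k\text{ for all }k\in S\}$. We write $e_{k,a}$ for $1\{\alpha_k=a\}$. A bar marks the quantities of an alternative model.

### 2.1 The model of order $d$

Responses are independent given the profile. With $\theta_{j,r}(\alpha)=P(R_j=r\mid\alpha)$, the model is
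$$P(R=r)=\sum_{\alpha\in\mathcal A}p_\alpha\prod_{j=1}^J\theta_{j,r_j}(\alpha),\qquad
\theta_{j,r}=\sum_{S\in\Delta_j}\ \sum_{x}\lambda_{j,r,S,x}\,e_{S,x}. \tag{1}$$
The inner sum runs over the level vectors on $S$ with no zero entry. The family $\Delta_j$ consists of subsets of $\mathcal K_j$. It contains the empty set and all singletons of $\mathcal K_j$, and is closed under taking subsets.

The model has **order $d$** if $\Delta_j=\{S\subseteq\mathcal K_j:|S|\le d\}$ for every $j$. Order $1$ is the additive model, and order $K$ is the saturated model.

Let $V_j$ be the span of all functions of $\alpha_S$ with $S\in\Delta_j$. The indicators in (1) form a basis of $V_j$, so
$$D_j:=\dim V_j=\sum_{S\in\Delta_j}\prod_{k\in S}(L_k-1).$$
Fix category scores $t_j(r)\in[0,1]$ that are not constant in $r$, such as $t_j(r)=r/H_j$. We make two assumptions on the item parameters $\Theta=(\theta_{j,r})$.

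**Assumption M.** The expected score $\mu_j=\sum_r t_j(r)\theta_{j,r}$ is strictly increasing in $\alpha_k$ for every $k\in\mathcal K_j$.

**Assumption R.** For each $j$, the effect vectors $(\lambda_{j,r,S,x})_{r=1}^{H_j}$ with $S\ne\emptyset$ are linearly independent.

Since $\sum_r\theta_{j,r}=1$, Assumption R says that $\theta_{j,0},\dots,\theta_{j,H_j}$ span $V_j$. Equivalently, every $f\in V_j$ equals $E[w(R_j)\mid\alpha]$ for some function $w$. This requires $H_j+1\ge D_j$, which we assume throughout. It then holds outside a proper algebraic subset of the item parameters.

We call $(\Theta,p)$ **regular** if M and R hold and every $p_\alpha$ is positive.

**Example 1.** Consider a three-category additive item on two binary attributes, with
$$\theta_{j,1}=0.2+0.3\alpha_1+0.1\alpha_2,\qquad \theta_{j,2}=0.05+0.05\alpha_1+0.25\alpha_2 .$$
Its four conditional distributions are linearly dependent. Assumption R nevertheless holds, because $(0.3,0.05)$ and $(0.1,0.25)$ are not proportional. The first attribute mainly earns partial credit, and the second mainly earns full credit.

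**Identifiability.** For given $Q$, levels and order, the model is identifiable if no two different regular parameter values give the same distribution of $R$.

### 2.2 Relationship with the DINA models

The category probabilities of a GPDINA item span a two-dimensional space, however many categories the item has. This explains why its identifiability conditions agree with the binary ones.

More generally, splitting a correct response into categories with proportional probabilities adds no information. Lin and Xu (2024) use such a splitting in their necessity proofs. Categories can therefore help at every parameter value only if this degeneracy is excluded, and Assumption R excludes it for multi-attribute items. A GPDINA item on two or more attributes does not satisfy R. Such items, and Sequential DINA items, enter through Corollary 2.

## 3. Identifiability

### 3.1 Transferring identities between models

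For an item set $I$, let $T_I$ be the matrix whose rows are the functions $\alpha\mapsto P(R_I=r\mid\alpha)$. It has the same row space as the usual T-matrix of these items.

Call $S\subseteq[K]$ **assignable to $I$** if each $k\in S$ can be given to an item in $I\cap\mathcal J_k$ so that no item receives more than $d$ attributes. By Hall's (1935) theorem, applied to $d$ copies of each item, this holds if and only if
$$|S'|\le d\,|I\cap\mathcal J(S')|\qquad\text{for all }S'\subseteq S. \tag{2}$$
When $I=[J]$, we simply call $S$ assignable.

**Lemma 1.** *In a model of order $d$ satisfying R, the row space of $T_I$ is spanned by the $e_{S,x}$ with $S$ assignable to $I$. Each such $e_{S,x}$ is the conditional mean of a product of functions of at most $|S|$ distinct items in $I$.*

*Proof.* By (1), each row is a combination of products $\prod_{j\in I}e_{S_j,x_j}$ with $S_j\in\Delta_j$. Such a product depends only on the attributes in $\bigcup_jS_j$, and this set is assignable to $I$.

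Conversely, an assignment partitions $S$ into sets $S_j\in\Delta_j$. For each nonempty part, R gives a function $w_j(R_j)$ with conditional mean $e_{S_j,x}$. By conditional independence, their product has conditional mean $e_{S,x}$. ∎

The next lemma is the main tool. It assumes nothing about the alternative except conditional independence.

**Lemma 2.** *Consider a regular model of order $d$ and two items $i\ne j$. Suppose that every set of at most $2d$ attributes is assignable to $[J]\setminus\{i,j\}$. Let another latent class model have the same margins on all sets of at most $2d+2$ items. Then, for every function $w$,*
$$\bar E[w(R_i,R_j)\mid\bar\alpha]\equiv0\quad\Longrightarrow\quad E[w(R_i,R_j)\mid\alpha]\equiv0 .$$

*Proof.* Put $F(\alpha)=E[w\mid\alpha]$. This is a combination of products $\theta_{i,r}\theta_{j,r'}$, and hence a sum of functions of at most $2d$ attributes each. By Lemma 1, $F=E[h\mid\alpha]$ for some $h$ that is a sum of functions of at most $2d$ items each, none involving $i$ or $j$. Conditional independence in both models gives
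$$\sum_\alpha p_\alpha F(\alpha)^2=E[wh]=\bar E[wh]=0 .$$
The middle equality uses only margins of at most $2d+2$ items. Since $p$ is positive, $F\equiv0$. ∎

### 3.2 Identifiability with a known Q-matrix

**Condition G1.** The set $[K]$ is assignable. That is, $|S|\le d\,|\mathcal J(S)|$ for every $S\subseteq[K]$.

**Condition G2.** Every column of $Q$ contains at least three ones.

**Condition G3.** No two columns of $Q$ are equal.

**Theorem 1.** *Consider the model of order $d\ge1$ on the regular parameter space. Conditions G1–G3 are sufficient for identifiability. Conditions G1 and G2 are necessary, and G3 is necessary when $L_1=\dots=L_K$. Thus, for a common number of levels, the model is identifiable if and only if G1–G3 hold.*

**Remark 1.** Condition G2 is the same as Condition C2 of Lin and Xu (2024). Their completeness condition is replaced by G1, which one bipartite matching computation verifies. For $d=1$, G1 is the generic completeness condition of Gu and Xu (2021). Condition G3 concerns the whole matrix, with no identity block removed.

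The conditions enter Lemma 2 through the following weaker form of G3, which G2 and G3 together imply.

**Condition G3\*.** $|\mathcal J_k\cup\mathcal J_m|\ge4$ whenever $k\ne m$.

**Lemma 3.** *Under G2 and G3\*, every set of at most $2d$ attributes is assignable to $[J]\setminus\{i,j\}$, for all $i\neq j$.*

*Proof.* Let $1\le|S'|\le2d$. By G2, the set $\mathcal J(S')\setminus\{i,j\}$ is nonempty. If it has at least two items, (2) holds for $S'$. If it is a single item $l$, then $\mathcal J_k=\{i,j,l\}$ for every $k\in S'$. Condition G3\* then gives $|S'|=1\le d$. ∎

Condition G1 is needed only for the proportions. The next theorem describes exactly what is lost without it, in the spirit of the partial identifiability of Gu and Xu (2020).

**Theorem 2.** *Assume G2 and G3, and let $(\Theta,p)$ be regular of order $d$. Let $(\bar\Theta,\bar p)$ have the same $Q$, levels and order, and satisfy M. It need not satisfy R or have positive proportions.*

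*(a) If the two agree on all margins of at most $2d+2$ items, then $\bar\Theta=\Theta$.*

*(b) They give the same distribution of $R$ if and only if $\bar\Theta=\Theta$ and $\bar p$ has the same marginal as $p$ on every assignable set of attributes.*

**Corollary 1 (shortest tests).** *Let the attributes have a common number of levels, and allow each item as many categories as R requires. An identifiable test of order $d$ with $J$ items exists if and only if*
$$K\le\min\Big\{dJ,\ 2^J-1-J-\tbinom J2\Big\}.$$

**Example 2.** Let $d=1$, let the attributes be binary, and let $J=K\ge4$. Give item $j$ four categories and the attributes $j,j+1,j+2$ modulo $K$. For $K=5$,
$$Q=\begin{pmatrix}1&1&1&0&0\\0&1&1&1&0\\0&0&1&1&1\\1&0&0&1&1\\1&1&0&0&1\end{pmatrix}.$$
Conditions G1–G3 hold. Hence the item parameters and all $2^K$ proportions are identified at every regular parameter value. By G1, no shorter additive test is identifiable.

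Kruskal's condition fails for every partition of this test into three nonempty groups. A group of $n\le K-2$ items has response probabilities of degree at most $n$ in $\alpha$. Their alternating sum vanishes on any subcube of dimension $n+1$, so the group has Kruskal rank below $2^{K-1}$. The three ranks cannot reach the required sum $2^{K+1}+2$.

**Corollary 2 (additional items).** *Suppose that a subtest is regular of order $d$ and satisfies G1–G3. Then the response probabilities of any further conditionally independent items are identified, with no restriction on those items. For a Sequential DINA item with nonzero q-vectors and positive guessing probabilities, this identifies its category-level q-vectors and its parameters.*

### 3.3 Identifiability with an unknown Q-matrix

A model can always be enlarged by superfluous attributes, so an unknown structure must be identified among smallest representations.

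**Theorem 3.** *Let a regular model of order $d$ satisfy G1–G3. Let another model of the form (1) satisfy M and R and give the same distribution of $R$. It may have any $\bar K$, levels, Q-matrix and effect families. Then:*

*(a) $|\bar{\mathcal A}|\ge|\mathcal A|$.*

*(b) If $|\bar{\mathcal A}|=|\mathcal A|$, then $\bar K\ge K$.*

*(c) If both are equalities, the two models coincide after a permutation of the attributes. Their levels, Q-matrices, effect families, item parameters and proportions are all the same.*

The alternative is not assumed to satisfy G1–G3. Conversely, when G1 or G2 fails, the proof of Theorem 1 produces a continuum of equivalent regular parameters. Among Q-matrices with distinct columns, G1 and G2 are therefore sufficient and necessary for joint identifiability in the sense of Theorem 3.

Our proof that G3 is necessary exchanges two attribute labels. For the additive model with binary attributes, we can also say exactly what happens when such exchanges are regarded as harmless.

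**Theorem 4.** *The regular additive model with binary attributes is identifiable up to a permutation of the attributes if and only if G1, G2 and G3\* hold. This is true both for known $Q$ and when the alternative is any regular additive model with at most $K$ binary attributes.*

**Remark 2.** The common order cannot simply be dropped. Take five binary attributes, one saturated item on all five, and four additive items. Let each attribute appear in a different pair of the additive items. Then G2 and G3 hold, and the first item alone can receive all the attributes.

Let $p$ be uniform and all response probabilities positive. Add $\varepsilon\prod_k(2\alpha_k-1)$ to $\theta_{1,1}$ and subtract it from $\theta_{1,0}$. The response distribution is unchanged, because this function is orthogonal to every product of four additive functions.

### 3.4 Stability and sample size

Lemma 2 involves only a few items and attributes at a time. This gives bounds that do not deteriorate as $K$ grows, even though the smallest proportion is at most $2^{-K}$.

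Fix the order $d$ and constants $m,\kappa\ge1$ and $\gamma,\rho>0$. Let $\mathcal P$ consist of the regular models of order $d$ on the given items, with any $K$, levels and $Q$, that satisfy G2, G3 and the following bounds.

- **(B1)** $H_j+1\le m$ and $\prod_{k\in\mathcal K_j}L_k\le m$ for every $j$.
- **(B2)** Each $e_{S,x}$ with $S\in\Delta_j$ is the conditional mean of a function of $R_j$ bounded in absolute value by $\kappa$.
- **(B3)** Raising an attribute in $\mathcal K_j$ by one level raises $\mu_j$ by at least $\gamma$.
- **(B4)** For all $i,j$, every level pattern on $\mathcal K_i\cup\mathcal K_j$ has probability at least $\rho$.

The **margin distance** between two response distributions is the largest absolute difference between corresponding cells of their margins on at most $2d+2$ items.

**Theorem 5.** *There are $c,C>0$, depending only on $(d,m,\kappa,\gamma,\rho)$, with the following properties.*

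*(a) If two models in $\mathcal P$ have margin distance $\delta\le c$, then after a permutation of the attributes they have the same $K$, levels and $Q$, and*
$$\max_{j,r,\alpha}|\theta_{j,r}(\alpha)-\bar\theta_{j,r}(\alpha)|\le C\delta .$$

*(b) Let $\eta\in(0,1)$, and sample $N\ge C\log(J/\eta)$ independent subjects from a model in $\mathcal P$. Choose a model in $\mathcal P$ whose margin distance to the empirical distribution is within $N^{-1/2}$ of the infimum. With probability at least $1-\eta$, it has the true $K$, levels and $Q$ up to permutation, and all its response probabilities are within $C\sqrt{\log(J/\eta)/N}$ of the true ones.*

## 4. Data Example

Lin and Xu (2024, Table 2) examine a PISA 2000 reading test with 20 items and five binary attributes, taken from Chen and de la Torre (2018). Only one attribute has a single-attribute item, so the GPDINA model is not identifiable. We consider the additive model on the same design, with positive proportions and Assumption M.

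Most of these items have too few categories for R, but they can be pooled. For a set of items, select one uniformly at random, independently of everything else, and record its index and response. The result is an additive item on the union of their attributes, and it inherits M. Disjoint pools are conditionally independent, and their joint distribution is determined by that of the original test.

| Pool | Items | Attributes |
|---|---|---|
| 1 | 14, 8 | 2, 5 |
| 2 | 10, 15 | 1, 3, 5 |
| 3 | 9, 16, 13, 18 | 2, 3, 4, 5 |
| 4 | 11, 2 | 1, 3, 4 |
| 5 | 20, 1, 17 | 1, 2, 3, 4 |

The pooled test satisfies G2 and G3. Assigning attributes $1,\dots,5$ to pools $2,1,4,5,3$ verifies G1.

Suppose that four $2\times2$ matrices of main effects are nonsingular: those of the three-category items 10, 11 and 20, and the matrix formed by the binary items 9 and 16. Each remaining item, in the order listed, adds one new attribute to its pool with a nonzero coefficient. Every pool then satisfies R.

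By Theorem 2 and the argument for Corollary 2, all 32 proportions and the parameters of all 20 items are identified among monotone additive models with this Q-matrix. This is a statement about the design. We have not assessed how well the additive model fits the data.

## 5. Discussion

With linearly independent effects and a common interaction order, identifiability reduces to a matching condition, three items per attribute and distinct columns. The last two conditions identify the item parameters. The first decides whether the entire attribute distribution can be recovered.

The results need Assumption R and, outside the saturated case, the identity link. They do not close the gap between the sufficient and the necessary conditions for the Sequential DINA model. We have not characterized item-specific interaction orders, or generic identifiability when an attribute has only two items. Theorem 5 bounds the sample size, but we do not claim that its estimator can be computed efficiently.

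## A. Supplementary Material

### A.1 Matching the latent profiles of two models

Call an attribute of the alternative model **shared** if at least two items require it. Let $\mathcal C$ be the set of shared attributes.

**Lemma 4.** *Let a regular model of order $d$ satisfy G2 and G3\*. Let an alternative of the form (1) satisfy R and have the same margins on at most $2d+2$ items. Then there are linear surjections $\phi_j:\bar V_j\to V_j$ with $\phi_j(\bar\theta_{j,r})=\theta_{j,r}$, and a map $s=(s_k)_{k\in\mathcal C}$ from $\mathcal A$ to the level vectors on $\mathcal C$, such that*
$$\phi_j(\bar e_{S,x})=\phi_j(\bar e_{S\setminus\mathcal C,x})\prod_{k\in S\cap\mathcal C}1\{s_k=x_k\},\qquad S\in\bar\Delta_j. \tag{3}$$
*If every alternative attribute is shared, then $\theta_{j,r}=\bar\theta_{j,r}\circ s$, the map $s$ is injective, and for all $j$,*
$$\alpha,\alpha'\text{ agree on }\mathcal K_j\iff s(\alpha),s(\alpha')\text{ agree on }\bar{\mathcal K}_j. \tag{4}$$

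*Proof.* By Lemma 3, Lemma 2 applies to every pair of items. Taking $w$ to depend on $R_j$ alone shows that every linear relation among the $\bar\theta_{j,r}$ also holds among the $\theta_{j,r}$. By R, these functions span $\bar V_j$ and $V_j$ respectively. So $\phi_j$ is well defined and onto, and $\phi_j(1)=1$.

Lemma 2 now reads as follows. For $i\ne j$, $f_t\in\bar V_i$ and $g_t\in\bar V_j$,
$$\sum_t f_tg_t=0\quad\Longrightarrow\quad\sum_t\phi_i(f_t)\phi_j(g_t)=0. \tag{5}$$

Let $k\in\mathcal C$, and take distinct $i,j\in\bar{\mathcal J}_k$. Applying (5) to $\bar e_{k,a}\cdot1-1\cdot\bar e_{k,a}=0$ shows that $u_{k,a}=\phi_j(\bar e_{k,a})$ is the same for all $j\in\bar{\mathcal J}_k$. Applying it to $\bar e_{k,a}(1-\bar e_{k,a})=0$ shows that $u_{k,a}$ takes only the values $0$ and $1$. By linearity, $\sum_au_{k,a}=1$. Hence $u_{k,a}=1\{s_k=a\}$ for a unique function $s_k$ on $\mathcal A$.

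For $S\in\bar\Delta_j$ and $k\in S\cap\mathcal C$, choose $i\in\bar{\mathcal J}_k\setminus\{j\}$. Applying (5) to
$$1\cdot\bar e_{S,x}-\bar e_{k,x_k}\cdot\bar e_{S\setminus\{k\},x}=0$$
gives $\phi_j(\bar e_{S,x})=1\{s_k=x_k\}\,\phi_j(\bar e_{S\setminus\{k\},x})$. Repeating this step proves (3).

If all alternative attributes are shared, (3) says that $\phi_j(f)=f\circ s$. Thus $\theta_{j,r}=\bar\theta_{j,r}\circ s$. In either model, R implies that two profiles give item $j$ the same distribution exactly when they agree on its attributes. This proves (4). Every true attribute is required by some item, so (4) makes $s$ injective. ∎

**Lemma 5.** *In the setting of Lemma 4, assume also G1. Then $|\bar{\mathcal A}|\ge|\mathcal A|$. If equality holds, every alternative attribute is shared and $s$ is a bijection. If in addition the full response distributions agree, then $p=\bar p\circ s$.*

*Proof.* Put
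$$n=\prod_{k\notin\mathcal C}\bar L_k,\qquad n_j=\prod_{k\in\bar{\mathcal K}_j\setminus\mathcal C}\bar L_k .$$
The sets $\bar{\mathcal K}_j\setminus\mathcal C$ are disjoint, so $\prod_jn_j\le n$.

Let $\Phi$ be a nonempty fiber of $s$. By (3), the restricted space $V_j|_\Phi$ is spanned by the restrictions of $\phi_j(f)$, where $f\in\bar V_j$ depends only on $\bar{\mathcal K}_j\setminus\mathcal C$. Thus $\dim V_j|_\Phi\le n_j$. By G1 and Lemma 1, the multiplication map
$$\bigotimes_{j=1}^J V_j|_\Phi\longrightarrow\mathbb R^\Phi$$
is onto.

Suppose $|\Phi|\ge2$. Then some $e_{k,a}$ is not constant on $\Phi$. Choose two items requiring $k$. Consider the tensor with $e_{k,a}$ at the first item and $1$ elsewhere, and the tensor with $e_{k,a}$ at the second item and $1$ elsewhere. They are different and have the same image. The multiplication map therefore has a nonzero kernel, and $|\Phi|<\prod_jn_j\le n$.

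If some alternative attribute is not shared, then $n\ge2$. Every fiber then has fewer than $n$ elements, so
$$|\mathcal A|<n\prod_{k\in\mathcal C}\bar L_k=|\bar{\mathcal A}|.$$
If all are shared, $s$ is injective by Lemma 4. This proves the inequality and the equality case.

Finally, when $s$ is a bijection and the full distributions agree, $T_{[J]}(p-\bar p\circ s)=0$. By G1 and Lemma 1, $T_{[J]}$ has full column rank. ∎

**Lemma 6.** *Consider two models whose Q-matrices have no zero column, and suppose that $Q$ satisfies G3. Let $s:\mathcal A\to\bar{\mathcal A}$ be a bijection satisfying (4).*

*(a) $Q$ and $\bar Q$ have the same set of columns, so $\bar K\ge K$. If $\bar K=K$, the alternative attributes can be ordered so that $\bar Q=Q$ and $\bar L_k=L_k$ for all $k$.*

*(b) Suppose also that $\bar K=K$, that both models satisfy (B3) for some $\gamma>0$, and that $|\mu_j-\bar\mu_j\circ s|<\gamma$ for all $j$. Then, in this order, $s$ is the identity.*

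*Proof.* (a) For a nonempty item set $I$, let
$$U(I)=\bigcap_{j\in I}\mathcal K_j=\{k:\mathcal J_k\supseteq I\}.$$
A function on the product set $\mathcal A$ depends only on $U(I)$ exactly when it depends only on $\mathcal K_j$ for each $j\in I$. By (4), composition with $s$ therefore maps the functions of $\bar\alpha_{\bar U(I)}$ bijectively onto the functions of $\alpha_{U(I)}$. Thus $s$ induces a bijection between the level patterns on $U(I)$ and those on $\bar U(I)$. In particular,
$$\prod_{k:\mathcal J_k\supseteq I}L_k=\prod_{k:\bar{\mathcal J}_k\supseteq I}\bar L_k .$$
Downward induction on $|I|$ gives
$$\prod_{k:\mathcal J_k=I}L_k=\prod_{k:\bar{\mathcal J}_k=I}\bar L_k.$$
Every factor is at least two, and the left side has at most one factor by G3. This proves (a).

(b) We show $s_k(\alpha)=\alpha_k$ by downward induction on $|\mathcal J_k|$. Let $U=U(\mathcal J_k)$. By G3, each attribute in $U\setminus\{k\}$ has a strictly larger item set. So $s$ preserves those coordinates.

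Fix their values $x$, and let $B_a=\{\alpha:\alpha_{U\setminus\{k\}}=x,\ \alpha_k=a\}$. By the bijection of patterns in (a), $s(B_a)=B_{\pi(a)}$ for a permutation $\pi$ of the levels of $k$.

Take $j\in\mathcal J_k$, and put $M(a)=\max_{B_a}\mu_j$ and $\bar M(a)=\max_{B_a}\bar\mu_j$. Both increase by at least $\gamma$ from one level to the next, and $|M(a)-\bar M(\pi(a))|<\gamma$. If $a<b$ and $\pi(a)>\pi(b)$, then
$$2\gamma\le M(b)-M(a)+\bar M(\pi(a))-\bar M(\pi(b))<2\gamma,$$
which is impossible. So $\pi$ is the identity. ∎

When $\theta_{j,r}=\bar\theta_{j,r}\circ s$ and both models satisfy M, the hypotheses on $\gamma$ in (b) hold for all small $\gamma>0$.

### A.2 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** (a) By Lemmas 2 and 3, every linear relation among the $\bar\theta_{j,r}$ also holds among the $\theta_{j,r}$. The former therefore span a subspace of $V_j$ of dimension at least $D_j$, so the alternative satisfies R.

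All its attributes are shared, by G2. Lemma 4 gives an injective, hence bijective, map $s:\mathcal A\to\mathcal A$ that satisfies (4) and $\theta_{j,r}=\bar\theta_{j,r}\circ s$. The two Q-matrices are equal and have distinct columns, so Lemma 6 shows that $s$ is the identity.

(b) By (a), the distributions are equal if and only if $\bar\Theta=\Theta$ and $T_{[J]}(p-\bar p)=0$. By Lemma 1, the last equation says exactly that the marginals agree on every assignable set. ∎

**Proof of Theorem 1.** Sufficiency follows from Theorem 2(b), since $[K]$ is assignable.

For necessity, we first check that regular parameters with positive response probabilities exist. Start from uniform category probabilities. Move the mass $\varepsilon\sum_{k\in\mathcal K_j}\alpha_k$ from one category to a category with a higher score. For small $\varepsilon>0$, positivity and M hold. Both are open conditions, and R holds on a dense set. Fix such a regular $\Theta$.

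*Necessity of G1.* Suppose $[K]$ is not assignable, and let $\nu=\prod_{k=1}^K(e_{k,1}-e_{k,0})$. Then $\sum_\alpha\nu(\alpha)f(\alpha)=0$ whenever $f$ does not depend on some attribute. By Lemma 1, $T_{[J]}\nu=0$. For small $|\varepsilon|$, the vectors $p+\varepsilon\nu$ are different positive distributions with the same response distribution.

*Necessity of G2.* We may assume G1, so no column is zero. Suppose $|\mathcal J_k|\le2$, and let $p$ be uniform. With the other attributes held fixed, write the values of a function at $\alpha_k=0,1$ as $a-b$ and $a+b$. For $\tau\neq0$, let $A_\tau$ replace these values by $a-\tau b$ and $a+\tau b$, and leave the other levels unchanged. This invertible linear map fixes constants and preserves each $V_j$.

If $\mathcal J_k=\{i,j\}$, apply $A_\tau$ to the probabilities of item $i$ and $A_{1/\tau}$ to those of item $j$. The sum
$$(a-\tau b)(a'-b'/\tau)+(a+\tau b)(a'+b'/\tau)=2aa'+2bb'$$
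does not depend on $\tau$, and no other item involves $\alpha_k$. So the response distribution is unchanged. If $\mathcal J_k=\{i\}$, apply $A_\tau$ to item $i$ alone, with the same conclusion.

For $\tau$ near $1$, the parameters remain regular. They vary with $\tau$, because M forces $b\ne0$ for some category.

*Necessity of G3.* Suppose $\mathcal J_k=\mathcal J_m$ and $L_k=L_m$. Exchanging coordinates $k$ and $m$ in both $\Theta$ and $p$ preserves $Q$, regularity and the response distribution. It changes the parameters whenever $p$ is not symmetric in these coordinates. ∎

### A.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Part (a) is Lemma 5. If $|\bar{\mathcal A}|=|\mathcal A|$, then Lemmas 4 and 5 show that all alternative attributes are shared. They also give a bijection $s$ satisfying (4), with $\theta_{j,r}=\bar\theta_{j,r}\circ s$ and $p=\bar p\circ s$. Lemma 6(a) now gives (b).

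If also $\bar K=K$, Lemma 6 shows that after reordering, the levels and Q-matrices agree and $s$ is the identity. By R, $\bar V_j=V_j$. Comparing the bases in (1) gives $\bar\Delta_j=\Delta_j$. ∎

**Proof of Theorem 4.** Assume G1, G2 and G3\*, and take a regular additive alternative with at most $K$ binary attributes and the same distribution. Lemmas 4 and 5 give $\bar K=K$ and a bijection $s$ with $\theta_{j,r}=\bar\theta_{j,r}\circ s$ and $p=\bar p\circ s$.

For $j\in\bar{\mathcal J}_k$, the function $s_k=\phi_j(\bar e_{k,1})$ is additive, nonconstant and $\{0,1\}$-valued. An additive function that depends on two or more binary attributes takes at least three values. So $s_k$ equals $\alpha_{\sigma(k)}$ or $1-\alpha_{\sigma(k)}$ for some index $\sigma(k)$. Since $s$ is a bijection, $\sigma$ is a permutation.

In the second case, raising $\alpha_{\sigma(k)}$ would lower $\mu_j=\bar\mu_j\circ s$ for $j\in\bar{\mathcal J}_k$, contrary to M. Hence $s$ only permutes the attributes. It also matches the Q-matrices, because $\mathcal K_j$ is the set of attributes on which $\mu_j$ depends.

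Conversely, if G1 or G2 fails, Section A.2 gives infinitely many equivalent regular parameters with the same $Q$. Permutations cannot account for all of them.

Suppose G2 holds and G3\* fails. Then two attributes $k,m$ are required by the same three items and by no others. Let $p$ be uniform and $\Theta$ regular with positive entries. Put $z=(2\alpha_k-1,\,2\alpha_m-1)^\top$. For each of the three items, write
$$\theta_{j,r}=a_{j,r}+b_{j,r}^\top z,$$
where $a_{j,r}$ depends only on the other attributes and $b_{j,r}\in\mathbb R^2$.

Given the other attributes, $z$ has mean zero, identity covariance and zero third moments. Applying one rotation to all the $b_{j,r}$ therefore leaves the conditional joint distribution of the three items unchanged. Small rotations give infinitely many equivalent regular parameters with the same $Q$. ∎

### A.4 Proof of Theorem 5

All implied constants depend only on $(d,m,\kappa,\gamma,\rho)$. All bounds on functions are uniform in $\alpha$.

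*Step 1: an approximate form of Lemma 2.* Suppose $|w(R_i,R_j)|=O(1)$ and $\bar E[w\mid\bar\alpha]\equiv0$. Put $F=E[w\mid\alpha]$. This is a function of the attributes in $\mathcal K_i\cup\mathcal K_j$, which have at most $m^2$ level patterns.

Expand $F$ in the basis of indicators $e_{S,x}$ with no zero level. Only sets with $|S|\le2d$ occur. By inclusion–exclusion, each coefficient is at most $2^{2d}\|F\|_\infty$ in absolute value.

By Lemma 3 and (B2), each of these indicators is the conditional mean of a function of at most $2d$ other items, bounded by $\kappa^{2d}$. Let $h$ be the corresponding combination, so that $E[h\mid\alpha]=F$. Each margin involved has at most $m^{2d+2}$ cells. By (B4),
$$\rho\|F\|_\infty^2\le E[F^2]=E[wh]-\bar E[wh]=O(\delta)\,\|F\|_\infty .$$
Hence $F=O(\delta)$. This includes functions $w$ of a single item.

*Step 2: constructing $s$.* For each $\bar e_{S,x}$ with $S\in\bar\Delta_j$, choose $\bar w_{j,S,x}$ as in (B2) for the alternative model. Take $\bar w_{j,\emptyset}=1$. Put $u_{j,S,x}=E[\bar w_{j,S,x}(R_j)\mid\alpha]$, which is bounded by $\kappa$.

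For distinct $i,j\in\bar{\mathcal J}_k$, apply Step 1 to the identities in the proof of Lemma 4. This gives
$$u_{i,k,a}-u_{j,k,a}=O(\delta),\qquad u_{i,k,a}(1-u_{j,k,a})=O(\delta),\qquad \sum_au_{j,k,a}=1+O(\delta).$$
Thus each $u_{j,k,a}(\alpha)$ is within $O(\delta)$ of $0$ or $1$. For small $\delta$, exactly one level $a$ gives a value near $1$, and it is the same level for every $j\in\bar{\mathcal J}_k$. Call it $s_k(\alpha)$. All alternative attributes are shared by G2, so this defines $s:\mathcal A\to\bar{\mathcal A}$.

For $k\in S\in\bar\Delta_j$ and $i\in\bar{\mathcal J}_k\setminus\{j\}$, Step 1 also gives
$$u_{j,S,x}=u_{i,k,x_k}\,u_{j,S\setminus\{k\},x}+O(\delta).$$
After at most $d$ such steps, $u_{j,S,x}=\bar e_{S,x}\circ s+O(\delta)$.

The expansion (1) of $\bar\theta_{j,r}$ has at most $m$ coefficients, each at most $2^d$ in absolute value. Applying Step 1 to $1\{R_j=r\}-\sum_{S,x}\bar\lambda_{j,r,S,x}\bar w_{j,S,x}$ yields
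$$\theta_{j,r}=\bar\theta_{j,r}\circ s+O(\delta). \tag{6}$$

*Step 3: recovering the structure.* If $\alpha$ and $\alpha'$ differ on $\mathcal K_j$, then (B2), applied to an indicator $e_{k,a}$ that separates them, gives
$$\sum_r|\theta_{j,r}(\alpha)-\theta_{j,r}(\alpha')|\ge1/\kappa .$$
If they agree on $\mathcal K_j$, this sum is zero. The same holds in the alternative model. For small $\delta$, (6) therefore implies (4), so $s$ is injective.

Exchanging the two models gives $|\bar{\mathcal A}|\le|\mathcal A|$, so $s$ is a bijection. Both Q-matrices have distinct columns, so Lemma 6(a) gives $\bar K=K$ and matches the levels and Q-matrices. For small $\delta$, (6) also gives $|\mu_j-\bar\mu_j\circ s|<\gamma$. By Lemma 6(b), $s$ is the identity after reordering. Then (6) proves part (a).

*Step 4: sampling.* The margins have at most $(2d+2)(Jm)^{2d+2}$ cells in total, and $J\ge3$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the empirical and true distributions have margin distance at most
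$$\epsilon=O\Big(\sqrt{\log(J/\eta)/N}\Big).$$
On this event, the chosen model is within margin distance $2\epsilon+N^{-1/2}$ of the truth. For $C$ large enough this is at most $c$, and part (a) gives part (b). ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 1.** Let $M=2^J-1-J-\binom J2$ be the number of item sets of size at least three. Condition G1 requires $K\le dJ$, and G2 and G3 require $K\le M$.

Conversely, suppose both inequalities hold. Form the bipartite graph joining each of these $M$ sets to its items. Give each set capacity one and each item capacity $d$. Let every set distribute the weight $\min\{1,dJ/M\}$ equally among its items. By symmetry, each item receives at most $d$.

This is a fractional matching of total weight $\min\{M,dJ\}\ge K$. By integrality of network flows, there is an integral matching that uses $K$ different sets. Taking these sets as the columns of $Q$ gives G1–G3. ∎

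**Proof of Corollary 2.** Let $I$ be the subtest. Theorem 2 identifies $p$ and the parameters of the items in $I$. By G1 and Lemma 1, for each profile $\alpha^0$ these parameters determine a function $h(R_I)$ with conditional mean $1\{\alpha=\alpha^0\}$. For any item $l\notin I$,
$$E[h(R_I)\,1\{R_l=r\}]=p_{\alpha^0}\,P(R_l=r\mid\alpha^0).$$
This identifies its response probabilities.

For a Sequential DINA item with positive guessing probabilities, every profile reaches every step with positive probability. Hence $P(R_l\ge r\mid R_l\ge r-1,\alpha)$ is identified for all $\alpha$. Its two values are the parameters of step $r$. The smallest profile attaining the larger value is the q-vector of that step. ∎
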